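\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\tM}{\widetilde{\mathbf{M}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\nb}{n_{\mathrm{batch}}}
\newcommand{\Err}{\mathrm{Err}}
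\newcommand{\muon}{\textsc{Muon}}
\DeclareMathOperator{\msgn}{msgn}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}

\title{\muon{} with Weight Decay Has Convergence Exponent $2/3$\\ on Definable and $C^\infty$ Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li and Liu proved that \muon{} with decoupled weight decay finds KKT points of a spectral-norm-constrained problem at the rate $O(T^{-1/2}+\sigma/\sqrt{\nb})$. We show that the same algorithm is polynomially faster on broad classes of nonconvex losses. The term $T^{-1/2}$ becomes $T^{-2/3}$ for every definable loss, which includes networks with analytic activations, and $T^{-2/3+o(1)}$ for every $C^\infty$ loss. The exponent does not depend on how degenerate the KKT points are. For almost every linear perturbation of an arbitrary $L$-smooth loss, the term becomes $(\log T)/T$. With tuned momentum and batch size one, the sample complexity falls from $\eps^{-4}$ to $\eps^{-7/2}$ for definable losses and to $\eps^{-3}\log(1/\eps)$ for generic ones. Polynomials on $\R^{3\times2}$ show that the exponents $2/3$ and $7/2$ are sharp, and a Whitney-type construction shows that $1/2$ cannot be improved under $L$-smoothness alone. The analysis replaces the initial suboptimality in the descent inequality by the measure of the set of near-KKT values.
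\end{abstract}

\tableofcontents

\section{Introduction}

The \muon{} optimizer \cite{J24} moves a weight matrix along the matrix sign of its momentum. Chen, Li and Liu \cite{CLL25} used the \textsc{Lion}-$\mathcal K$ framework \cite{CLLL24} to show that adding decoupled weight decay turns it into a method for minimizing the loss over a spectral norm ball. Their main theorem bounds a KKT score by $O(T^{-1/2}+\sigma/\sqrt{\nb})$ after $T$ steps.

The exponent $1/2$ comes from a budget argument. To resolve a score of size $\eps$, the step size must be $O(\eps)$. A step then lowers the loss by about $\eps^2$, and the loss can fall by $O(1)$ in total. This argument is tight only if the loss falls by a constant amount while the score stays near $\eps$. Sard's theorem suggests that regular functions cannot behave in this way. We make that idea quantitative and find the resulting exponent.

\paragraph{Faster rates for the unmodified algorithm.} Under the assumptions of \cite{CLL25}, we bound the score in terms of the measure of the near-KKT values (Theorem~\ref{thm:master}). We then estimate this measure (Propositions~\ref{prop:tame} and~\ref{prop:generic}). This gives the exponent $2/3$ for definable and $C^\infty$ losses, and the exponent $1$ for generic losses (Theorem~\ref{thm:rates}).

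\paragraph{Lower sample complexity.} With momentum close to one and no variance reduction, $O(\eps^{-7/2})$ samples suffice for definable losses and $O(\eps^{-3}\log(1/\eps))$ for generic ones.

\paragraph{Convergence to a single point.} In all these classes, almost sure convergence to the KKT set holds when the batch size grows arbitrarily slowly. For generic losses the iterates converge to one KKT point (Theorem~\ref{thm:as}).

\paragraph{Matching lower bounds.} No choice of constant step size and heavy-ball or Nesterov momentum improves the exponents $2/3$ and $7/2$ (Theorem~\ref{thm:lower}). Some condition beyond $L$-smoothness is needed to pass $1/2$, even in fixed dimension (Theorem~\ref{thm:rough}).

\section{Related work}

\paragraph{\muon{} with weight decay.} This method is a stochastic Frank--Wolfe algorithm \cite{P25,SW25}, and the KKT score is a multiple of the Frank--Wolfe gap. The rate $T^{-1/2}$ for that gap goes back to \cite{LJ16}. The sample complexity $\eps^{-4}$ appears in \cite{P25,SW25,CLL25}, and \cite{B26,DWM26} extend the Frank--Wolfe analysis. To our knowledge, no better exponent was known for this algorithm on general polynomial, analytic or $C^\infty$ losses.

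\paragraph{Faster variants and lower bounds.} Variance reduction gives $\eps^{-3}$ when the stochastic gradients are Lipschitz in mean square \cite{SW25}. Without weight decay, gradient transport gives $\eps^{-7/2}$ when the Hessian is Lipschitz \cite{CM20,ZL26}. Both approaches change the algorithm, and both have explicit constants, which our faster rates do not. The $\eps^{-4}$ lower bounds of \cite{ZL26,HPS26} concern unconstrained problems whose dimension grows as $\eps\to0$. We fix the loss and let $\eps\to0$.

\paragraph{Tame geometry.} The Kurdyka--\L ojasiewicz inequality \cite{K98} is known to improve stationarity rates for gradient methods \cite{KW18,Jo23}. For Frank--Wolfe methods it has been used with active-set variants \cite{RZ20} and for strongly convex maximization \cite{AK25}. These arguments use monotone progress of the objective, which \muon{} does not have. We borrow two geometric ideas. One is the talweg, a curve that selects the most nearly critical point of each level set \cite{K98,BDLM10}. The other is Yomdin's method of bounding near-critical values by piecewise polynomial approximation \cite{Y83}. Near-critical values also appear in the study of inexact subgradient methods \cite{BLMP24}. Nondegeneracy under generic linear perturbations is a classical theme \cite{SR79,DIL16}. Our version needs only a Lipschitz gradient and uses Robinson's normal map \cite{R92}.

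\paragraph{Asymptotic convergence.} Li and Tan \cite{LT26} prove last-iterate stationarity for Newton--Schulz \muon{} with increasing momentum and no weight decay. With fixed momentum and batch size, convergence can fail \cite{DDJ26}. Frank--Wolfe iterates may fail to converge even for convex losses \cite{BCP22}. Our proof of Theorem~\ref{thm:as} uses the Sard-type argument of stochastic approximation \cite{BHS05}.

\section{Main results}

Let $\F:\R^{n\times m}\to\R$ be a loss and let $\G_t$ be a stochastic gradient at $\X_t$. We study the update of \cite{CLL25},
\begin{equation}\label{eq:muon}
\begin{aligned}
\M_{t+1}&=\beta_2\M_t-(1-\beta_2)\G_t,\\
\tM_{t+1}&=\beta_1\M_t-(1-\beta_1)\G_t,\\
\X_{t+1}&=\X_t+\eta_t\big(\msgn(\tM_{t+1})-\lambda\X_{t+1}\big),
\end{aligned}
\end{equation}
with $\beta_1,\beta_2\in[0,1)$ and $\lambda>0$. The map $\msgn$ replaces each nonzero singular value by one. Heavy-ball momentum is the case $\beta_1=\beta_2$, and the usual Nesterov version is $\beta_1=\beta_2^2$. The feasible set and the KKT score are
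\[
\B=\{\X:\norm{\lambda\X}_{\rm op}\le1\},\qquad
\cS(\X)=\norm{\nabla\F(\X)}_{\rm tr}+\ip{\lambda\X}{\nabla\F(\X)}.
\]
The KKT points of $\min_\B\F$ are the zeros of $\cS$ in $\B$ \cite{CLL25}.

The plain average of the scores is dominated by the start of the run, so we use two other statistics.
\begin{itemize}
\item $Q_T$ is the $\lceil3T/4\rceil$-th smallest of $\cS(\X_0),\dots,\cS(\X_{T-1})$. Thus three quarters of the iterates have score at most $Q_T$, and $\min_{1\le t\le T}\cS(\X_t)\le Q_T$ for $T\ge2$.
\item $\hat t$ is drawn uniformly from the $\lceil T/2\rceil$ indices $t<T$ with the smallest values of
$\widehat S_t=\norm{\tM_{t+1}}_{\rm tr}-\ip{\lambda\X_t}{\tM_{t+1}}$. Selecting the output $\X_{\hat t}$ needs no extra gradients.
\end{itemize}
Our upper bounds control $\Err_T:=\max\{\E[Q_T],\,\E[\cS(\X_{\hat t})]\}$.

\begin{theorem}[Informal, see Theorems~\ref{thm:rates}, \ref{thm:lower} and~\ref{thm:rough}]
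For an $L$-smooth loss, the update \eqref{eq:muon} with a suitable constant step size satisfies the following bounds, up to constants that depend on the loss.
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
Loss & $\Err_T$, fixed momentum & Samples, tuned momentum\\
\midrule
Arbitrary (known exponents) & $T^{-1/2}+\sigma/\sqrt{\nb}$ & $\eps^{-4}$\\
Definable & $T^{-2/3}+\sigma/\sqrt{\nb}$ & $\eps^{-7/2}$\\
$C^\infty$ & $T^{-2/3+o(1)}+\sigma/\sqrt{\nb}$ & $\eps^{-7/2-o(1)}$\\
$\F+\ip{\A}{\cdot}$, almost every $\A$ & $T^{-1}\log T+\sigma/\sqrt{\nb}$ & $\eps^{-3}\log(1/\eps)$\\
\bottomrule
\end{tabular}
\end{center}
The exponents $1/2$, $2/3$ and $7/2$ are sharp for this algorithm on their respective classes.
\end{theorem}

\begin{theorem}[Informal, see Theorem~\ref{thm:as}]
Suppose $\sum_t\eta_t=\infty$, $\sum_t\eta_t^2<\infty$, and the batch size tends to infinity. In the last three rows of the table, $\X_t$ approaches the KKT set almost surely. In the last row, $\X_t$ converges almost surely to a single KKT point.
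\end{theorem}

\section{Preliminaries}

\paragraph{General notation.} We write $\norm{\cdot}$ for the Frobenius norm, $d=nm$ for the dimension, and $\vol$ for Lebesgue measure. Replacing $\X$ by $\lambda\X$ and $\F$ by $\lambda\F(\cdot/\lambda)$ preserves gradients, scores and linear perturbations. We therefore take $\B$ to be the unit spectral norm ball. The last line of \eqref{eq:muon} becomes
\begin{equation}\label{eq:fw}
\X_{t+1}=(1-\gamma_t)\X_t+\gamma_t\U_t,\qquad \U_t=\msgn(\tM_{t+1}),\qquad
\gamma_t=\frac{\eta_t\lambda}{1+\eta_t\lambda}\in(0,1).
\end{equation}
We call $\gamma_t$ the step size. The diameter of $\B$ is $D=2\sqrt{\min(n,m)}$. By duality of the spectral and nuclear norms, $\U_t$ maximizes $\ip{\tM_{t+1}}{\cdot}$ over $\B$, and
\begin{equation}\label{eq:gap}
\cS(\X)=\max_{\U\in\B}\ip{\nabla\F(\X)}{\X-\U}.
\end{equation}
We abbreviate $S_t=\cS(\X_t)$ and $F_t=\F(\X_t)$.

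\paragraph{Definable functions.} We call $\F$ \emph{definable} if its restriction to $\B$ is definable in an o-minimal expansion of the real field \cite{vdD98,vdDM96}. This includes semialgebraic functions and all functions that are real analytic near $\B$. In particular, it includes empirical square and cross-entropy losses of networks built from GELU, SiLU, tanh, softmax attention, and normalization with a positive stabilizer. We use the following standard properties.

\begin{fact}[Definable choice and uniform monotonicity {\cite[Chapters 3 and 6]{vdD98}}]\label{fact:omin}
Let $W$ be a definable set of triples $(a,v,\X)\in\R^k\times\R\times\R^{n\times m}$. There is a definable map $(a,v)\mapsto c_a(v)$ on the projection of $W$ to $\R^k\times\R$ such that $(a,v,c_a(v))\in W$. There is also a number $K_0$ such that, for every $a$, the domain of $c_a$ splits into at most $K_0$ points and intervals on which every entry of $c_a$ is monotone.
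\end{fact}

\subsection{Assumptions}

The following assumptions are those of \cite{CLL25}, and they are in force throughout.

\begin{assumption}
The gradient $\nabla\F$ is $L$-Lipschitz for some $L>0$, and the initial values $\X_0\in\B$ and $\M_0$ are deterministic.
\end{assumption}

By \eqref{eq:fw} all iterates lie in $\B$, so the Lipschitz condition is needed only there. By \eqref{eq:gap}, $\cS$ is nonnegative and Lipschitz on $\B$.

\begin{assumption}
Conditionally on the past, $\N_t:=\G_t-\nabla\F(\X_t)$ has mean zero and second moment at most $\nu_t^2$, where $\nu_t$ is deterministic. For a constant batch size, $\nu_t=\nu:=\sigma/\sqrt{\nb}$.
\end{assumption}

\section{Near-KKT values}\label{sec:sard}

\begin{definition}
For $s\ge0$, let
\[
\mu(s)=\vol\{\F(\X):\X\in\B,\ \cS(\X)\le s\}.
\]
We say that $\F$ has \emph{Sard exponent} $\alpha\in[0,1]$ if $\mu(s)=O(s^\alpha)$ as $s\to0$.
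\end{definition}

The set being measured is compact. Since $\mu(s)\le\max_\B\F-\min_\B\F$, every loss has Sard exponent $0$. The better estimates all start from the next observation.

\begin{lemma}\label{lem:two}
If $\X,\Y\in\B$ both have score at most $s$, then $|\F(\X)-\F(\Y)|\le s+\frac L2\norm{\X-\Y}^2$.
\end{lemma}

\begin{proof}
Smoothness gives $\F(\X)-\F(\Y)\le\ip{\nabla\F(\X)}{\X-\Y}+\frac L2\norm{\X-\Y}^2$. The inner product is at most $s$ by \eqref{eq:gap}. The same holds with $\X$ and $\Y$ exchanged.
\end{proof}

A region of diameter $\sqrt s$ therefore contributes $O(s)$ to $\mu(s)$. It remains to count the regions that are needed.

\subsection{Definable and highly differentiable losses}

\begin{lemma}\label{lem:talweg}
Let $(P_a)$ be a definable family of $C^1$ functions on $\B$, with scores $\cS_a$. There is a number $K$ with the following property. If $0<s\le1$ and $\nabla P_a$ is $L'$-Lipschitz on $\B$, then $\{P_a(\X):\X\in\B,\ \cS_a(\X)\le s\}$ is covered by at most $K/\sqrt s$ intervals of length $(1+L'd/2)s$.
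\end{lemma}

\begin{proof}
Gradients of a definable family are definable, so $(a,\X)\mapsto\cS_a(\X)$ is definable by \eqref{eq:gap}. Let $W$ consist of the triples $(a,v,\X)$ such that $\X$ minimizes $\cS_a$ on the compact set $\{\Y\in\B:P_a(\Y)=v\}$. Take $c_a$ and $K_0$ from Fact~\ref{fact:omin}. Every value $v$ that we must cover satisfies $P_a(c_a(v))=v$ and $\cS_a(c_a(v))\le s$.

Tile $\R^{n\times m}$ by half-open cubes of side $h=\sqrt s$. The entries of $c_a$ lie in $[-1,1]$. On a monotone piece, each of the $d$ entries therefore changes its grid cell at most $2/h+1$ times. Hence the image of $c_a$ meets at most $K_0(1+d(2/h+1))\le4dK_0/h$ cubes. By Lemma~\ref{lem:two}, two values that we must cover differ by at most $s+L'ds/2$ if $c_a$ sends them to the same cube.
\end{proof}

\begin{proposition}\label{prop:tame}
Every definable loss has Sard exponent $\frac12$. Every $C^k$ loss with $k>2d+1$ has Sard exponent $\frac12-\frac d{k-1}$. In particular, a $C^\infty$ loss has every Sard exponent below $\frac12$.
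\end{proposition}

\begin{proof}
The first claim is Lemma~\ref{lem:talweg} for a family with one member.

For the second claim, let $s$ be small and put $\rho=s^{1/(k-1)}$. Cover $\B$ by $O(\rho^{-d})$ balls of radius $\rho$ with centers in $\B$. For one such ball, let $P$ be the Taylor polynomial of $\F$ of degree $k-1$ at its center. On the intersection of this ball with $\B$, we have $|\F-P|\le Cs$ and $\norm{\nabla\F-\nabla P}\le Cs$. The constant $C$ and the Lipschitz constant of $\nabla P$ on $\B$ are bounded independently of the center and of $s$.

If $\cS(\X)\le s$ at a point of this intersection, then \eqref{eq:gap} shows that the score of $P$ at $\X$ is at most $(1+CD)s$. Apply Lemma~\ref{lem:talweg} to the semialgebraic family of all polynomials of degree below $k$. It covers these values $P(\X)$ by $O(s^{-1/2})$ intervals of length $O(s)$. Widening each interval by $Cs$ on both sides covers the values $\F(\X)$. Summing over the balls gives $\mu(s)=O(\rho^{-d}s^{1/2})$.
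\end{proof}

\subsection{Generic losses}

\begin{proposition}\label{prop:generic}
Let $\F$ be any $L$-smooth loss. For Lebesgue almost every $\A\in\R^{n\times m}$, the loss $\F+\ip{\A}{\cdot}$ has Sard exponent $1$ and finitely many KKT points.
\end{proposition}

\begin{proof}
It suffices to treat $\norm{\A}\le R$ for each $R$. Let $\Pi$ be the Frobenius projection onto $\B$, and define
\[
\Phi(\Z)=L(\Pi(\Z)-\Z)-\nabla\F(\Pi(\Z)).
\]
Both $\Pi$ and $\mathrm{Id}-\Pi$ are nonexpansive, so $\Phi$ is $2L$-Lipschitz. Let $\Omega$ be the ball about the origin of radius $D+1+(R+\max_\B\norm{\nabla\F})/L$. Then $\mathfrak m(E)=\vol(\Omega\cap\Phi^{-1}(E))$ is a finite Borel measure. Write $B(\A,u)$ for the open Frobenius ball. By the weak-type maximal inequality \cite[Theorem 7.4]{Ru87},
\[
K(\A):=\sup_{u>0}\frac{\mathfrak m(B(\A,u))}{\vol(B(\A,u))}<\infty\quad\text{for almost every }\A.
\]
Fix such an $\A$, let $\cS_\A$ be the perturbed score, and put $r=\sqrt{s/L}$ with $0<s\le L$.

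Suppose $\X\in\B$ and $\cS_\A(\X)\le s$. Set $\Z=\X-(\nabla\F(\X)+\A)/L$ and $\Y=\Pi(\Z)$. The projection inequality $\ip{\Z-\Y}{\X-\Y}\le0$ gives
\[
L\norm{\X-\Y}^2\le\ip{\nabla\F(\X)+\A}{\X-\Y}\le s.
\]
Thus $\norm{\X-\Y}\le r$, and
\[
\norm{\Phi(\Z)-\A}=\norm{L(\Y-\X)+\nabla\F(\X)-\nabla\F(\Y)}\le2Lr.
\]

Now take $N$ such points $\X_i$ at pairwise distances above $4r$. The corresponding $\Y_i$, and hence the $\Z_i$, are at pairwise distances above $2r$. The balls $B(\Z_i,r)$ are disjoint, lie in $\Omega$, and are mapped by $\Phi$ into $B(\A,4Lr)$. Comparing volumes gives $N\le N_\A:=(4L)^dK(\A)$.

A maximal collection of this kind covers $\{\X\in\B:\cS_\A(\X)\le s\}$ by at most $N_\A$ sets of diameter at most $8r$. Lemma~\ref{lem:two} then gives $\mu(s)\le33N_\A s$. Since $N_\A$ does not depend on $s$, letting $s\to0$ shows that there are at most $N_\A$ KKT points.
\end{proof}

\section{Convergence analysis of \muon{}}\label{sec:conv}

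The analysis has three steps. Section~\ref{ssec:local} inserts $\mu$ into the descent inequality. Section~\ref{ssec:rates} counts the iterates at each scale of the score and derives the rates. Section~\ref{ssec:as} treats decreasing step sizes.

\subsection{A localized descent inequality}\label{ssec:local}

Define the momentum error and the total error of step $t$ by
\[
\mathbf E_t=\tM_{t+1}+\nabla\F(\X_t),\qquad e_t=D\norm{\mathbf E_t}+\tfrac12\gamma_tLD^2.
\]
Let $\U^\star$ attain the maximum in \eqref{eq:gap} at $\X_t$. Since $\ip{\tM_{t+1}}{\U_t-\U^\star}\ge0$,
\begin{equation}\label{eq:dir}
\ip{\nabla\F(\X_t)}{\U_t-\X_t}=-S_t+\ip{\nabla\F(\X_t)}{\U_t-\U^\star}\le-S_t+D\norm{\mathbf E_t}.
\end{equation}
Smoothness then gives the usual inexact Frank--Wolfe inequality
\begin{equation}\label{eq:descent}
F_{t+1}-F_t\le\gamma_t(e_t-S_t).
\end{equation}
Summing \eqref{eq:descent} charges the scores to the whole range of $\F$. The next result charges small scores only to the near-KKT values, although the loss may cross those values many times.

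\begin{proposition}\label{prop:local}
For every realization of \eqref{eq:muon}, every $s>0$ and every $T$,
\[
\sum_{t<T}\gamma_tS_t\mathbf 1\{S_t\le s\}\le\mu(3s)+\sum_{t<T}\gamma_te_t.
\]
\end{proposition}

\begin{proof}
Let $V=\{\F(\X):\X\in\B,\ \cS(\X)\le3s\}$ and $\psi(v)=\vol(V\cap(-\infty,v])$. The function $\psi$ is nondecreasing and $1$-Lipschitz, with values in $[0,\mu(3s)]$. By telescoping, it suffices to prove
\begin{equation}\label{eq:psi}
\psi(F_{t+1})-\psi(F_t)\le\gamma_t\big(e_t-S_t\mathbf 1\{S_t\le s\}\big).
\end{equation}
If $S_t>s$ or $S_t\le e_t$, the right side is nonnegative, and by \eqref{eq:descent} it is at least $F_{t+1}-F_t$. The left side is at most $\max\{F_{t+1}-F_t,0\}$, so \eqref{eq:psi} holds.

Suppose instead that $e_t<S_t\le s$. Then $F_{t+1}<F_t$, and the inner product on the left of \eqref{eq:dir} is negative. For $\X=\X_t+h(\U_t-\X_t)$ with $0\le h\le\gamma_t$, formula \eqref{eq:gap} gives
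\[
\cS(\X)\le S_t+h\ip{\nabla\F(\X_t)}{\U_t-\X_t}+hLD^2\le S_t+2e_t\le3s.
\]
The intermediate value theorem on this segment shows that $[F_{t+1},F_t]\subseteq V$. Hence $\psi(F_{t+1})-\psi(F_t)=F_{t+1}-F_t$, and \eqref{eq:psi} follows from \eqref{eq:descent}.
\end{proof}

\subsection{Convergence rates with deterministic and stochastic gradients}\label{ssec:rates}

In this subsection $\gamma_t=\gamma$, $\nu_t=\nu$ and $\bar e=\frac1T\sum_{t<T}e_t$. Deterministic gradients are the case $\nu=0$. We need a standard momentum estimate in the style of \cite{CM20}, which is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:track}
We have $\E[\bar e]\le\delta$, where
\[
\delta:=\frac{D\norm{\M_0+\nabla\F(\X_0)}}{(1-\beta_2)T}+\frac{2\gamma LD^2}{1-\beta_2}+D\nu\big(1-\beta_1+\sqrt{1-\beta_2}\big).
\]
\end{lemma}

\begin{theorem}\label{thm:master}
For $\eps>0$, define
\[
\tau(\eps)=\sum_{j\ge0}\frac{\mu(6\cdot2^j\eps)}{2^j\eps}.
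\]
If $\gamma T\ge8\tau(\eps)$, then $Q_T\le\eps+32\bar e$ for every realization, and $\Err_T\le\eps+38\delta$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:local} with $s=2u$, the fraction of indices $t<T$ with $u<S_t\le2u$ is at most $\mu(6u)/(u\gamma T)+\bar e/u$. This holds for all $u>0$ in every realization.

Let $\eps'=2^k\eps$, where $k\ge0$ is the least integer with $\eps'\ge16\bar e$. The series for $\tau(\eps')$ is a tail of the series for $\tau(\eps)$. Summing over $u=2^j\eps'$, $j\ge0$, shows that the fraction of indices with $S_t>\eps'$ is at most
\[
\frac{\tau(\eps)}{\gamma T}+\frac{2\bar e}{\eps'}\le\frac14.
\]
Therefore $Q_T\le\eps'\le\max\{\eps,32\bar e\}$.

Next, $\widehat S_t=\max_{\U\in\B}\ip{\tM_{t+1}}{\U-\X_t}$, so $|\widehat S_t-S_t|\le e_t$. At most $T/4$ indices have $S_t>Q_T$, and at most $T/4$ have $e_t>4\bar e$. At least half of the indices therefore have $\widehat S_t\le Q_T+4\bar e$, and so does every candidate for $\hat t$. The mean of $e_t$ over the candidates is at most $2\bar e$. Conditionally on the run, the expectation of $S_{\hat t}$ is thus at most $Q_T+6\bar e$. Lemma~\ref{lem:track} completes the proof.
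\end{proof}

The trivial bound on $\mu$ gives $\tau(\eps)=O(1/\eps)$ and recovers the known exponents. Section~\ref{sec:sard} gives better ones. Put $\omega_\alpha(\eps)=\eps^{\alpha-1}$ for $\alpha<1$, and $\omega_1(\eps)=\log(1/\eps)$.

\begin{theorem}\label{thm:rates}
Let $\F$ have Sard exponent $\alpha$. One may take $\alpha=\frac12$ for a definable loss, any $\alpha<\frac12$ for a $C^\infty$ loss, and $\alpha=1$ for almost every linear perturbation of an $L$-smooth loss.
\begin{enumerate}
\item[(a)] Fix $\beta_1,\beta_2\in[0,1)$. If $\alpha<1$ and $\gamma=\Theta(T^{-1/(2-\alpha)})$, then
\[
\Err_T=O\Big(T^{-1/(2-\alpha)}+\frac{\sigma}{\sqrt{\nb}}\Big).
\]
If $\alpha=1$ and $\gamma=a(\log T)/T$ for a large enough constant $a$, the same bound holds with first term $(\log T)/T$.
\item[(b)] Given $0<\eps\le\frac12$, put $b=\min\{\frac12,\eps^2/\nu^2\}$. Take $\beta_2=1-b$, any $\beta_1\in[\beta_2^2,\beta_2]$, and $\gamma=b\eps$. Then $\Err_T\le C\eps$ whenever
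\[
T\ge C\,\omega_\alpha(\eps)\Big(\frac1\eps+\frac{\nu^2}{\eps^3}\Big).
\]
\end{enumerate}
The constants depend on $\F$, $\alpha$, $\norm{\M_0}$ and, in (a), on the momentum coefficients and the step size constants. They do not depend on $\X_0\in\B$ or on the noise.
\end{theorem}

\begin{proof}
The listed values of $\alpha$ come from Propositions~\ref{prop:tame} and~\ref{prop:generic}. Since $\mu$ is bounded, $\mu(s)\le C'\min\{s^\alpha,1\}$ for all $s>0$. Summing the series gives $\tau(\eps)=O(\omega_\alpha(\eps))$ for $\eps\le\frac12$.

In (a), we have $\delta=O(1/T+\gamma+\nu)$. For $\alpha<1$, apply Theorem~\ref{thm:master} with $\eps$ a large multiple of $(\gamma T)^{-1/(1-\alpha)}=\Theta(T^{-1/(2-\alpha)})$. For $\alpha=1$, apply it with $\eps=1/T$.

In (b), we have $1/\gamma\le2(1/\eps+\nu^2/\eps^3)$. A large $C$ therefore ensures $\gamma T\ge\max\{1,8\tau(\eps)\}$. Moreover,
\[
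\frac1{bT}=\frac\eps{\gamma T}\le\eps,\qquad\frac\gamma b=\eps,\qquad\nu(1-\beta_1+\sqrt b)\le3\nu\sqrt b\le3\eps.
\]
Hence $\delta=O(\eps)$, and Theorem~\ref{thm:master} applies.
\end{proof}

\begin{remark}
For a $C^\infty$ loss, the proof of (a) with the single choice $\gamma=\Theta(T^{-2/3})$ gives $T^{-2/3+o(1)}+O(\nu)$. The parameters in (b) do not depend on $\alpha$ at all, so one tuning attains every entry in the last column of the table.
\end{remark}

\begin{remark}
Sections~\ref{sec:sard} and~\ref{sec:conv} use only that $\B$ is a semialgebraic convex body in $[-1,1]^d$ and that $\U_t$ maximizes $\ip{\tM_{t+1}}{\cdot}$ on it. They therefore also cover \textsc{Lion}, and \muon{} applied to all layers of a network at once.
\end{remark}

\subsection{Convergence of \muon{} to a single KKT point}\label{ssec:as}

The almost sure theorem of \cite{CLL25} assumes $\sum_t\eta_t\nu_t<\infty$ and concerns the distance to the KKT set. For the losses of Section~\ref{sec:sard}, it is enough that $\nu_t\to0$. The next lemma is proved in Appendix~\ref{app:proofs}.

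\begin{lemma}\label{lem:window}
Fix $\beta_1,\beta_2\in[0,1)$, and suppose $\sum_t\gamma_t^2<\infty$ and $\nu_t\to0$. Almost surely, for every $\xi>0$, all sufficiently large $a$, and all $b>a$,
\begin{equation}\label{eq:window}
F_b-F_a\le\xi-\sum_{t=a}^{b-1}\gamma_t(S_t-\xi).
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:as}
In the setting of Lemma~\ref{lem:window}, suppose $\sum_t\gamma_t=\infty$ and $\mu(0)=0$. Then almost surely $F_t$ converges, $S_t\to0$, and $\X_t$ approaches the KKT set. If the KKT set is finite, as in Proposition~\ref{prop:generic}, then $\X_t$ converges almost surely to a KKT point.
\end{theorem}

\begin{proof}
Fix a realization that satisfies \eqref{eq:window}. Suppose $\liminf F_t<\limsup F_t$. The KKT values form a compact null set, so some interval $[u,v]$ with $u<v$ lies strictly between these limits and contains no KKT value. By compactness, $\cS\ge s>0$ on $\B\cap\F^{-1}([u,v])$. Since $F_{t+1}-F_t\to0$, there are arbitrarily late $a<b$ such that $F_t\in[u,v]$ for $a\le t<b$ and $F_b-F_a\ge(v-u)/2$. This contradicts \eqref{eq:window} for $\xi<\min\{s,(v-u)/2\}$. Hence $F_t$ converges.

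Since $\cS$ is Lipschitz, $|S_{t+1}-S_t|\le C\gamma_t$. Suppose $S_a\ge2s>0$ for infinitely many $a$. For each such $a$, let $b$ be the least index with $\sum_{t=a}^{b-1}\gamma_t\ge s/C$. Then $S_t\ge s$ for $a\le t<b$, so $F_b-F_a\le\xi-(s-\xi)s/C$ for $\xi<s$ and large $a$. For small $\xi$ this contradicts the convergence of $F_t$.

Thus $S_t\to0$, and every limit point of $\X_t$ is a KKT point. The limit set is connected because $\norm{\X_{t+1}-\X_t}\to0$. If it is finite, it is a single point.
\end{proof}

\section{Lower bounds}

\subsection{Polynomial losses}

For $\X\in\R^{3\times2}$ write $x=\X_{11}$, $y=\X_{22}$ and $z=\X_{32}$. For an integer $p\ge4$, let
\[
\F_p(\X)=\frac{x^2}2-\frac{y^2+z^2}2+\frac{z^p}p,\qquad\theta_p=\frac{p-2}{2p-2}.
\]
A smooth cutoff equal to one near $\B$ makes $\F_p$ globally $L$-smooth without changing any run.

\begin{theorem}\label{thm:lower}
For every $p\ge4$ and $\kappa\ge1$ there is $c>0$ with the following property. Let $0<\eps\le c$, $\nu\ge0$, $\gamma\in(0,1)$, and $0\le\beta_1\le\beta_2<1$ with $1-\beta_1\le\kappa(1-\beta_2)$. Suppose
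\[
T\le c\,\eps^{-\theta_p}\Big(\frac1\eps+\frac{\nu^2}{\eps^3}\Big).
\]
Then there are $\X_0\in\B$ and i.i.d.\ centered additive noise of variance at most $\nu^2$ for which \muon{} on $\F_p$, with $\M_0=\mathbf 0$, has $Q_T>\eps$ with probability at least $9/10$. If $\nu=0$, the condition involving $\kappa$ is not needed, and $\min_{0\le t\le T}\cS(\X_t)>\eps$.
\end{theorem}

The value $\kappa=2$ covers heavy-ball and Nesterov momentum with any coefficient. Since $\theta_p\to\frac12$, the exponents $2/3$ and $7/2$ are sharp already for polynomials.

We start in the subspace where all entries other than $x,y,z$ vanish, and we add noise only to the $x$ entry. Matrices in this subspace are block diagonal. The iteration stays in the subspace and splits into a sign method for $x$ and a normalized method for $w=(y,z)$. The score is a sum of two nonnegative terms:
\begin{equation}\label{eq:split}
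\cS=(|x|+x^2)+(\norm g-\ip wg),\qquad g=(y,\,z-z^{p-1}).
\end{equation}
The $w$ block forces $\gamma T$ to be large, and the $x$ block forces $\gamma$ to be small.

\begin{lemma}\label{lem:drift}
Let $0<r\le\frac14$, $\gamma Tr^{p-2}\le\frac14$ and $w_0=(\frac12,\frac r2)$. Then $S_t\ge\frac18(r/4)^{2p-2}$ for all $t\le T$.
\end{lemma}

\begin{proof}
Put $r_t=r-2\gamma tr^{p-1}\ge r/2$. We show by induction that $y_t\in[\frac12,1]$ and that the slope $q_t=z_t/y_t$ lies in $[r_t,r]$.

Assume this holds up to time $t<T$. For $k\le t$, the negative gradient $g_k$ has positive first coordinate and slope $q_k(1-z_k^{p-2})\in[r_t-r^{p-1},r]\subseteq[0,\frac14]$. Since $\M_0=\mathbf 0$, the unit update direction is a nonzero nonnegative combination of $g_0,\dots,g_t$. Its slope lies in the same interval, and its first coordinate lies in $[\frac12,1]$. Hence $y_{t+1}\in[\frac12,1]$. The slope $q_{t+1}$ is a convex combination of $q_t$ and the slope of the direction, with weight at most $\gamma/y_{t+1}\le2\gamma$ on the latter. Thus $q_{t+1}\in[r_{t+1},r]$.

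At each of these points, $\norm g\le\norm w\le1$ and $z\ge r/4$. Therefore
\[
\norm g-\ip wg\ge\norm w\norm g-\ip wg=\frac{\det(w,g)^2}{\norm w\norm g+\ip wg}\ge\frac{y^2z^{2p-2}}2\ge\frac18\Big(\frac r4\Big)^{2p-2}.\qedhere
\]
\end{proof}

In the $x$ block, write $m_t$ and $\tilde m_t$ for the two momenta. The following cycle is a weight-decay version of one in \cite{LT26}.

\begin{lemma}\label{lem:cycle}
Let $\beta_1\le\beta_2$ and $x_0=a:=\gamma/(2-\gamma)$. Without noise, $x_t=(-1)^ta$, and so $S_t>\gamma/2$ for all $t$.
\end{lemma}

\begin{proof}
If the formula holds up to time $t$, then $(-1)^tm_t=a(1-\beta_2)\sum_{j<t}(-\beta_2)^j\le a(1-\beta_2)$. Hence $(-1)^t\tilde m_{t+1}\le a(\beta_1(1-\beta_2)-(1-\beta_1))<0$. It follows that $(-1)^tx_{t+1}=(1-\gamma)a-\gamma=-a$.
\end{proof}

\begin{lemma}\label{lem:noise}
Suppose $1-\beta_1\le\kappa(1-\beta_2)$, $\eps\le\frac12$, $\gamma\le2\eps$ and $\gamma T\ge232\eps$. There is i.i.d.\ centered noise of variance at most $C_\kappa\eps^3/\gamma$ for which $Q_T>\eps$ with probability at least $9/10$. Here $C_\kappa=2320(118+4\kappa)^2$.
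\end{lemma}

\begin{proof}
Put $\ell=\lceil56\eps/\gamma\rceil\le58\eps/\gamma$, $h=(118+4\kappa)\eps$ and $\pi_0=1/(40\ell)$. The noise equals $h$ with probability $1-\pi_0$. Otherwise it equals $-h(1-\pi_0)/\pi_0$, which we call a spike. It is centered, and its variance is at most $h^2/\pi_0\le C_\kappa\eps^3/\gamma$.

Call a time $t$ good if $|x_t|\le\eps$. Consider $\ell$ consecutive times that contain no spike and at least one good time. Since $|x_{t+1}-x_t|\le2\gamma$, we have $|x_t|\le\eps+2\gamma\ell\le117\eps$ throughout this block. The observed gradients $G_t=x_t+h$ in the block thus satisfy $G_t>2\kappa\gamma$ and $|G_{t+1}-G_t|\le2\gamma$. Eliminating $m_t$ from \eqref{eq:muon} gives, for $t$ and $t+1$ in the block,
\[
\tilde m_{t+2}=\beta_2\tilde m_{t+1}-(1-\beta_2)G_t-(1-\beta_1)(G_{t+1}-G_t)<\beta_2\tilde m_{t+1}.
\]
So the directions $\sgn(\tilde m_{t+1})$ in the block consist of a run of $+1$, at most one zero, and a run of $-1$. Either run may be empty. During each run $x_t$ is monotone, and it moves by at least $\gamma/2$ from any good position. The block therefore has at most $2(4\eps/\gamma+1)+1\le14\eps/\gamma\le\ell/4$ good times.

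Split $\{0,\dots,T-1\}$ into blocks of length $\ell$ and a remainder shorter than $\ell\le T/4$. Each block contains a spike with probability at most $1/40$. By Markov's inequality, with probability at least $9/10$ at most a quarter of the blocks contain one. On this event fewer than $T/4+T/4+T/4$ times are good, so $Q_T>\eps$ by \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r=4(16\eps)^{1/(2p-2)}$, which is at most $\frac14$ when $c$ is small. Write $\frac14r^{2-p}=c_1\eps^{-\theta_p}$, where $c_1$ depends only on $p$. If $\gamma T\le c_1\eps^{-\theta_p}$, then Lemma~\ref{lem:drift} gives $S_t\ge2\eps$ for all $t\le T$. If $\gamma>2\eps$, then Lemma~\ref{lem:cycle} gives $S_t>\eps$ for all $t$. Neither case uses noise.

In the remaining case,
\[
c_1<\gamma T\eps^{\theta_p}\le c\big(2+\gamma\nu^2/\eps^3\big).
\]
For $c\le c_1/(2+C_\kappa)$ this implies $\nu^2>C_\kappa\eps^3/\gamma$, so the case does not occur when $\nu=0$. Also $\gamma T>c_1\eps^{-\theta_p}\ge232\eps$ when $c$ is small. Lemma~\ref{lem:noise} now applies.
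\end{proof}

\subsection{Losses that are only $L$-smooth}

The next result shows that Theorem~\ref{thm:rates} must exclude some losses. Its proof is in Appendix~\ref{app:rough}.

\begin{theorem}\label{thm:rough}
There is an absolute constant $n_0$ with the following property. Fix $0\le\beta_1\le\beta_2<1$, any rule that assigns a constant step size $\gamma(T)\in(0,1)$ to each horizon $T$, and any positive sequence $\eps(T)=o(T^{-1/2})$. Then there are $c>0$ and a single loss on $\R^{n_0\times1}$ with Lipschitz gradient such that, for infinitely many $T$, deterministic \muon{} from some $\X_0\in\B$ and $\norm{\M_0}\le1$ satisfies $\min_{0\le t\le T}\cS(\X_t)\ge c\,\eps(T)$.
\end{theorem}

\section{Conclusion}

The speed of \muon{} with weight decay is controlled by the measure of the loss values taken at nearly stationary points. The exponent $1/2$ of \cite{CLL25} is correct for the worst $L$-smooth loss. On definable and $C^\infty$ losses the worst-case exponent is $2/3$, and on generic losses the rate is $O((\log T)/T)$. The same geometry lowers the sample complexity below $\eps^{-4}$ with no change to the algorithm.

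\paragraph{Limitations.} The constants from Section~\ref{sec:sard} depend on the loss and may be exponential in the dimension or larger, so the faster rates need not be visible at practical horizons. With noise, we bound a quantile of the scores and the expected score of a selected iterate. We do not improve the bound on $\min_t\E[\cS(\X_t)]$, where the index must be deterministic. As in \cite{CLL25}, the matrix sign is exact. Our lower bounds concern constant step sizes, and we do not know whether a cooldown schedule beats the exponent $2/3$ on all definable losses.

\begin{thebibliography}{BDLM10}\small
\bibitem[AK25]{AK25} F. S. Aktas and C. Kroer. Strongly convex maximization via the Frank--Wolfe algorithm with the Kurdyka--\L ojasiewicz inequality. arXiv:2505.00221.
\bibitem[Ass83]{A83} P. Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France}, 1983.
\bibitem[BHS05]{BHS05} M. Bena\"im, J. Hofbauer and S. Sorin. Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.}, 2005.
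\bibitem[B+26]{B26} A. Bolatov et al. LionMuon: Alternating spectral and sign descent for efficient training. arXiv:2605.19811.
\bibitem[BCP22]{BCP22} J. Bolte, C. W. Combettes and E. Pauwels. The iterates of the Frank--Wolfe algorithm may not converge. arXiv:2202.08711.
\bibitem[BDLM10]{BDLM10} J. Bolte, A. Daniilidis, O. Ley and L. Mazet. Characterizations of \L ojasiewicz inequalities: subgradient flows, talweg, convexity. \emph{Trans. Amer. Math. Soc.}, 2010.
\bibitem[BLMP24]{BLMP24} J. Bolte, T. Le, E. Moulines and E. Pauwels. Inexact subgradient methods for semialgebraic functions. Preprint, 2024.
\bibitem[CLL25]{CLL25} L. Chen, J. Li and Q. Liu. Muon optimizes under spectral norm constraints. arXiv:2506.15054.
\bibitem[CLLL24]{CLLL24} L. Chen, B. Liu, K. Liang and Q. Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. \emph{ICLR}, 2024.
\bibitem[CM20]{CM20} A. Cutkosky and H. Mehta. Momentum improves normalized SGD. \emph{ICML}, 2020.
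\bibitem[DWM26]{DWM26} X. Dang, K. Wen and S. Malladi. The best optimizer depends on batch size. arXiv:2610.08975.
\bibitem[DDJ26]{DDJ26} T. Do, S. Dereich and A. Jentzen. On MUON optimization: From non-convergence to an error analysis with Polar Express and the Newton--Schulz polynomial from implementations. arXiv:2608.04607.
\bibitem[vdD98]{vdD98} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem[vdDM96]{vdDM96} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 1996.
\bibitem[DIL16]{DIL16} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.}, 2016.
\bibitem[HPS26]{HPS26} F. H\"ubler, T. Pethick and S. Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560.
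\bibitem[J+24]{J24} K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem[Jos23]{Jo23} C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534.
\bibitem[KW18]{KW18} K. Khamaru and M. J. Wainwright. Convergence guarantees for a class of non-convex and non-smooth optimization problems. arXiv:1804.09629.
\bibitem[Kur98]{K98} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 1998.
\bibitem[LJ16]{LJ16} S. Lacoste-Julien. Convergence rate of Frank--Wolfe for non-convex objectives. arXiv:1607.00345.
\bibitem[LT26]{LT26} P. Li and V. Y. F. Tan. Last-iterate stationarity of Muon with finitely many Newton--Schulz iterations. arXiv:2610.34158.
\bibitem[P+25]{P25} T. Pethick et al. Training deep learning models with norm-constrained LMOs. \emph{ICML}, 2025.
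\bibitem[Rob92]{R92} S. M. Robinson. Normal maps induced by linear transformations. \emph{Math. Oper. Res.}, 1992.
\bibitem[Rud87]{Ru87} W. Rudin. \emph{Real and Complex Analysis}, third edition. McGraw-Hill, 1987.
\bibitem[SW25]{SW25} M.-E. Sfyraki and J.-K. Wang. Lions and Muons: Optimization via stochastic Frank--Wolfe under heavy-tailed noise. arXiv:2506.04192; \emph{ICML}, 2026.
\bibitem[SR79]{SR79} J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. \emph{Math. Oper. Res.}, 1979.
\bibitem[Ste70]{S70} E. M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem[Whi35]{W35} H. Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.}, 1935.
\bibitem[Yom83]{Y83} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 1983.
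\bibitem[ZL26]{ZL26} J. Zhang and T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:rough}}\label{app:rough}

Following the idea of Whitney's counterexample to Sard's theorem \cite{W35}, we let the loss decrease along a fractal curve. We use two classical results.

\begin{fact}[Assouad \cite{A83}]\label{fact:assouad}
There are $k\ge1$, $c_0\in(0,1]$ and $\varphi:\R\to\R^k$ with $\varphi(0)=0$ and
$c_0|a-b|^{1/2}\le\norm{\varphi(a)-\varphi(b)}\le|a-b|^{1/2}$ for all $a,b$.
\end{fact}

\begin{fact}[Whitney extension {\cite[Chapter VI]{S70}}]\label{fact:whitney}
Consider a bounded collection of triples $(\X,f,\G)\in\R^n\times\R\times\R^n$. Suppose there is $C$ such that any two of them satisfy
\begin{equation}\label{eq:whitney}
\norm{\G'-\G}\le C\norm{\X'-\X},\qquad|f'-f-\ip{\G}{\X'-\X}|\le C\norm{\X'-\X}^2.
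\end{equation}
Then some $\F$ with Lipschitz gradient has $\F(\X)=f$ and $\nabla\F(\X)=\G$ for every triple.
\end{fact}

Put $n_0=k+3$. On $\R^{n_0\times1}$, the set $\B$ is the Euclidean unit ball and $\msgn$ is normalization. If $\limsup\gamma(T)/\eps(T)>0$, Lemma~\ref{lem:cycle} applied to $\F=\X_{11}^2/2$ proves the theorem. We may therefore assume $\gamma(T)=o(\eps(T))$. Below, $\lesssim$ hides constants that do not depend on $T$.

\paragraph{A smoothed curve.} Fix a large $T$, and write $\gamma=\gamma(T)$ and $\eps=\eps(T)$, so that $\gamma\le\eps\le1$. Convolve $\varphi$ with a fixed smooth probability kernel rescaled to $[-\eps^2,\eps^2]$. The result $\varphi_\eps$ satisfies
\[
\norm{\varphi_\eps-\varphi}\le\eps,\qquad\norm{\varphi_\eps'}\lesssim\eps^{-1},\qquad\norm{\varphi_\eps''}\lesssim\eps^{-3}.
\]
With $K=16/c_0^2$, define
\[
z(a)=c_2\Big(\varphi_\eps(a),\ K\eps\cos\frac a{K\eps^2},\ K\eps\sin\frac a{K\eps^2}\Big).
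\]
We choose $c_2>0$, independently of $\eps$, so that $\norm z\le\frac14$ and $\eps\norm{z'}\le\frac14$ on $[0,1]$. Then $\norm{z''}\lesssim\eps^{-3}$, and
\begin{equation}\label{eq:sep}
\norm{z(a)-z(b)}\gtrsim\min\{|a-b|/\eps,\ |a-b|^{1/2}\}.
\end{equation}
For $|a-b|\le K\eps^2$ this follows from the last two coordinates. For $|a-b|\ge K\eps^2$ it follows from Fact~\ref{fact:assouad}, because then $c_0|a-b|^{1/2}\ge4\eps$.

\paragraph{One run.} Let $z_t=z(a_0+\eps\gamma t)$ for $t\le T+2$. We choose $a_0$ below so that these parameters lie in $[0,1]$. Set
\[
v_t=z_t+\frac{z_{t+1}-z_t}\gamma,\qquad\U_t=\big(v_t,\sqrt{1-\norm{v_t}^2}\big).
\]
Then $\norm{v_t}\le\frac12$, $\norm{\U_t}=1$ and $\norm{\U_{t+1}-\U_t}\lesssim\gamma/\eps$. Define $\X_t$ by \eqref{eq:fw}, starting from $\X_0=(z_0,0)$. Its first $k+2$ coordinates equal $z_t$. By \eqref{eq:sep}, $\norm{\U_t-\X_t}\ge\norm{z_{t+1}-z_t}/\gamma\gtrsim1$.

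We now choose gradients that produce these directions. Let $\M_0=\eps\U_0$ and $\G_t=(\beta_1\M_t-\eps\U_t)/(1-\beta_1)$, and update $\M_t$ by \eqref{eq:muon}. Then
\[
\tM_{t+1}=\eps\U_t,\qquad\M_{t+1}=\rho\M_t+(1-\rho)\eps\U_t,\qquad\rho=\frac{\beta_2-\beta_1}{1-\beta_1}\in[0,1).
\]
Hence $\norm{\M_t-\eps\U_t}\lesssim\gamma$ and $\norm{\G_t+\eps\U_t}\lesssim\gamma$. In particular, $\norm{\G_t}\lesssim\eps$ and $\norm{\G_{t+1}-\G_t}\lesssim\gamma$. For large $T$, any loss with $\nabla\F(\X_t)=\G_t$ has
\begin{equation}\label{eq:score}
\cS(\X_t)\ge\eps(1-\ip{\U_t}{\X_t})-O(\gamma)\ge\tfrac\eps2\norm{\U_t-\X_t}^2-O(\gamma)\gtrsim\eps.
\end{equation}

Put $f_t=\sum_{i<t}\ip{\G_i}{\X_{i+1}-\X_i}$. For $s,t\le T$ and $h=\gamma|t-s|$, the bounds above give
\[
\norm{\G_t-\G_s}\lesssim\min\{h,\eps\},\qquad|f_t-f_s-\ip{\G_s}{\X_t-\X_s}|\lesssim h\min\{h,\eps\}.
\]
By \eqref{eq:sep}, $\norm{\X_t-\X_s}^2\gtrsim h\min\{h,\eps\}$. So the triples $(\X_t,f_t,\G_t)$ of one run satisfy \eqref{eq:whitney}, with $C$ independent of $T$.

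\paragraph{Infinitely many runs.} Since $\eps(T)^2T\to0$, we can choose large horizons $T_1<T_2<\cdots$ with
\[
\eps(T_j)\le c_02^{-j-2},\qquad\eps(T_j)\gamma(T_j)(T_j+2)\le4^{-j}.
\]
In run $j$ take $a_0=4^{-j}$. Its parameters lie in $[4^{-j},2\cdot4^{-j}]$, and its triples satisfy $\norm\G\lesssim2^{-j}$ and $|f|\lesssim4^{-j}$. For $i<j$, the parameters of runs $i$ and $j$ differ by at least $4^{-i}/2$. The points of these two runs are therefore at distance at least
\[
c_2\big(c_02^{-i-1/2}-\eps(T_i)-\eps(T_j)\big)\gtrsim2^{-i}.
\]
Thus \eqref{eq:whitney} also holds between different runs. Fact~\ref{fact:whitney} gives one loss that interpolates all of them. On this loss \muon{} reproduces each run, and \eqref{eq:score} proves the theorem.\qed

\section{Deferred proofs}\label{app:proofs}

Let $\mathbf R_t=\M_t+\nabla\F(\X_t)$. Unrolling \eqref{eq:muon} gives $\mathbf E_t=\beta_1\mathbf R_t-(1-\beta_1)\N_t$ and
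\begin{equation}\label{eq:unroll}
\mathbf R_t=\beta_2^t\mathbf R_0+\sum_{k<t}\beta_2^{t-1-k}\big(\nabla\F(\X_{k+1})-\nabla\F(\X_k)-(1-\beta_2)\N_k\big).
\end{equation}
The $k$-th gradient difference has norm at most $\gamma_kLD$.

\begin{proof}[Proof of Lemma~\ref{lem:track}]
The $\N_k$ are orthogonal in $L^2$. The noise term in \eqref{eq:unroll} therefore has second moment at most $(1-\beta_2)^2\nu^2/(1-\beta_2^2)\le(1-\beta_2)\nu^2$. Hence
\[
\E\norm{\mathbf E_t}\le\beta_2^t\norm{\mathbf R_0}+\frac{\gamma LD}{1-\beta_2}+\nu\sqrt{1-\beta_2}+(1-\beta_1)\nu.
\]
Average over $t<T$, multiply by $D$, and add $\gamma LD^2/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Let $\zeta_k$ be $\norm{\N_k}$ minus its conditional mean given the past. Then $\norm{\N_k}\le\nu_k+\zeta_k$ and $\E[\zeta_k^2]\le\nu_k^2$. Put $w_0=1$ and $w_j=\beta_2^{j-1}$ for $j\ge1$. Since $\gamma_t\to0$ and $\nu_t\to0$, formula \eqref{eq:unroll} gives
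\[
e_t\le o(1)+DZ_t,\qquad Z_t=\sum_{j=0}^tw_j\zeta_{t-j},
\]
where the $o(1)$ term is deterministic.

For each $j$, the partial sums of $\sum_{t\ge j}\gamma_t\zeta_{t-j}$ form a martingale whose $L^2$ norm is at most $(\sup_t\nu_t)(\sum_t\gamma_t^2)^{1/2}$. Each of these martingales converges almost surely. By Doob's inequality, the suprema $H_j$ of their absolute values have expectations bounded uniformly in $j$. Hence $\sum_jw_jH_j<\infty$ almost surely. Dominated convergence in $j$ then shows that $\sum_t\gamma_tZ_t$ converges almost surely.

On this event, for every $\xi>0$ we have $\sum_{t=a}^{b-1}\gamma_te_t\le\xi+\xi\sum_{t=a}^{b-1}\gamma_t$ for all large $a$ and all $b>a$. Summing \eqref{eq:descent} gives \eqref{eq:window}.
\end{proof}

\end{document}
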